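# A Dichotomy for Learning Equilibria in Large Matching Markets with Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with $N$ agents on each side can learn an approximately stable outcome from bandit feedback in about $N$ rounds, which is enough time for every agent to try every partner. We determine which assumptions on preferences allow it to be faster. Our setting is matching with transfers, with bounded utilities, a fixed population, and a fixed tolerance for instability per agent.

We introduce the *shuffle dimension* of a preference class and prove a dichotomy for all classes, with arbitrary side information. If the dimension is infinite at some scale, then $\Omega(N)$ rounds are necessary at small tolerances. If it is at most $d$ at the scale of the tolerance, then $N^{1-\Omega(1/d)}$ rounds suffice, although our algorithm need not be computationally efficient. The order $1/d$ is optimal.

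Among classes that are invariant under renaming agents, we also characterize those that can be learned in a number of rounds independent of $N$. A rationed form of optimism learns them efficiently.

## 1 Introduction

A user of a large matching platform meets only a tiny fraction of the other side of the market. A freelancer, for example, may complete a hundred jobs on a site with a million clients. If the platform is to learn matches and payments that its users do not want to abandon, it must do so while almost every pair is still untried.

Jagadeesan, Wei, Wang, Jordan, and Steinhardt [JWW+21] formulated this learning problem in the Shapley–Shubik model of matching with transfers [SS71]. They measure the loss of an outcome by its *Subset Instability*, the most that any coalition could gain by leaving. For unstructured preferences they show that the optimal regret over $T$ rounds is $\widetilde\Theta(N^{3/2}\sqrt T)$. Average instability per agent therefore becomes small only after about $N$ rounds. They obtain much better bounds when agents have known types or linear preferences, and they ask what structure is necessary for efficient learning.

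A list of tractable models cannot settle that question, because information can reach the platform in many ways. Contexts may rule out most pairs, one good match may point to others, and a bad match may reveal where to look next. We therefore ask: *among all assumptions on preferences, which ones let the platform avoid exhaustive search?*

We give a complete answer for a fixed population. Define the *learning time* of a preference class as the number of rounds needed to bring average instability down to $\varepsilon N$ in every market of size $N$. Our three contributions are:

1. a combinatorial dimension that decides whether the learning time is $o(N)$;
2. a proof that a sublinear learning time at every $\varepsilon$ always comes with a polynomial saving, whose order we determine;
3. for classes without side information, a characterization of when the learning time is bounded.

**Identifying the obstruction.** Say that a class *shuffles* $k$ customers and $k$ providers if it can hide any perfect matching between them against a featureless background. That is, the pairs of the matching all have one utility profile, and the remaining pairs all have another, worse one. The *shuffle dimension* is the largest such $k$. Large shuffled submarkets force exhaustive search, and our main result is that nothing else does.

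**Theorem 1.1** (Informal; see Theorem 5.1). *Fix $\varepsilon$, and suppose that all agents are present in every round. A class with shuffle dimension at most $d$ at scale $\varepsilon/10$ has learning time $\widetilde O(N^{1-1/(4d+10)})$. A class with infinite shuffle dimension at scale $4\varepsilon$ has learning time $\Omega(N)$ under Gaussian noise.*

**Theorem 1.2** (Informal; see Theorem 5.3). *For every $d\ge1$, some class with shuffle dimension at most $d$ has learning time $\Omega(N^{1-2/(d+2)})$ for all $\varepsilon<1/32$.*

**Designing an algorithm for an arbitrary class.** Bounded dimension is a weak assumption. It excludes just one hidden matching on each small submarket, and it allows the utility of a pair to be undetermined by all other utilities. We therefore screen pairs statistically, accepting that some good pairs will be missed.

**Lemma 1.3** (Informal; see Lemma 5.5). *Suppose that the dimension is bounded and that almost all pairs are markedly worse than a given kind of good pair. From $\mathrm{poly}(g)$ random examples of good pairs, the platform can form a panel of agents and a test that keeps, in expectation, three quarters of the good pairs and an $O(1/g)$ fraction of all pairs. The test observes only matches that involve a panel member.*

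Matching an agent with the panel provides evidence about many of that agent's potential partners at once, which is the source of the saving. We run the test inside an auction to obtain transfers. The resulting algorithm is statistically efficient, and we make no claim about its running time.

**Learning times independent of market size.** A second parameter, *exclusivity*, is the size of the largest submarket in which, at some prices, each agent has exactly one worthwhile partner.

**Theorem 1.4** (Informal; see Theorems 6.1 and 6.3). *Given a bound $k$ on the exclusivity at scale $\gamma$, an efficient algorithm has regret $6\gamma NT+O(N\sqrt{kT}\log^2T)$. A class that is invariant under renaming agents has bounded learning time for every $\varepsilon$ if and only if its exclusivity is finite at every scale.*

| Preference structure | Learning time for small fixed $\varepsilon$ |
|---|---|
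| Finite exclusivity at every scale | $O(1)$ |
| Shuffle dimension at most $d$ | $N^{1-\Theta(1/d)}$ for the hardest such class |
| Infinite shuffle dimension at some scale | $\widetilde\Theta(N)$ |

*Table 1: Learning times with at most $N$ agents on each side, all present in every round.*

### 1.1 Related work

Bandit learning of stable matchings begins with [DK05, LMJ20]. We use the framework of [JWW+21]. Later work treats particular structured models, including Markov matching markets [MWX+22] and contextual markets [LMPM26]. We know of no earlier necessary and sufficient condition on preferences for sublinear learning time.

For general bandit problems, complexity measures include the eluder dimension [RV13] and the decision-estimation coefficient [FKQR21]. Brukhim et al. [BPDS25] prove that no combinatorial dimension characterizes bandit learnability, since one informative action can reveal the optimum. Our characterization is compatible with theirs because we require a guarantee for every population, including those without the informative agents.

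Query complexity contains special cases of our question. Learning a hidden perfect matching takes quadratically many edge queries (see [MSZ25]), whereas matching nuts with bolts takes nearly linearly many comparisons [ABF+94]. The shuffle dimension separates these examples (Example 4.3).

Our proofs use several known ideas. Lemma 5.4 is related in spirit to bounds for pattern-avoiding permutations [MT04]. It uses hypergraph containers [BMS15, ST15], specifically the hard-core construction of Campos and Samotij [CS24]. The panel is analyzed by a leave-one-out argument of the kind in [HLW94, GW01]. Sparsifying a graph by a sampled greedy matching is standard [LMSV11, Kon18], and our auction adapts [DGS86, ALT21]. Section 6 combines the optimistic algorithm of [JWW+21] with subsampling, as in many-armed bandits [WAM08], and with a union bound over prices, as in stochastic packing [YM18].

## 2 Preliminaries

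A market has a finite set $\mathcal I$ of customers and a finite set $\mathcal J$ of providers. A pair $e=(i,j)$ has utilities
$$u(e)=(u_i(j),u_j(i))\in[-1,1]^2.$$
Write $\sigma(b)=b_1+b_2$ for $b\in\mathbb R^2$, and call $w(e)=\sigma(u(e))$ the *surplus* of $e$. A *$k\times k$ submarket* consists of all pairs between some $k$ customers and $k$ providers. We write $x^+=\max(x,0)$.

An *outcome* $(X,\tau)$ is a matching with transfers that sum to zero on each matched pair. The payoff $q_a$ of a matched agent is her utility plus $\tau_a$. Unmatched agents have payoff zero. The outcome is *stable* if $q\ge0$ and $q_i+q_j\ge w(i,j)$ for all pairs. Stable outcomes always exist [SS71].

The *Subset Instability* [JWW+21] of an outcome is
$$\operatorname{Inst}(X,\tau)=\max_{A\subseteq\mathcal I\cup\mathcal J}\Big(\operatorname{OPT}(A)-\sum_{a\in A}q_a\Big),$$
where $\operatorname{OPT}(A)$ is the largest total surplus of a matching within $A$. Taking $A$ to be the whole market gives
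$$\operatorname{Inst}(X,\tau)\ge \operatorname{OPT}(\mathcal I\cup\mathcal J)-w(X).\tag{1}$$
In the other direction, every vector of prices $p\ge0$ on the agents satisfies
$$\operatorname{Inst}(X,\tau)\le\sum_a(p_a-q_a)^++\max_{\text{matchings }M}\sum_{(i,j)\in M}\big(w(i,j)-p_i-p_j\big).\tag{2}$$
To see this, write $w(M)-q(A)=(p(A)-q(A))+(w(M)-p(A))$ for a matching $M$ within $A$.

We use one counting fact repeatedly. A uniformly random perfect matching of an $n\times n$ submarket contains $h$ given pairs with probability at most
$$\frac{(n-h)!}{n!}\le(\mathrm e/n)^h.\tag{3}$$

## 3 Learning Problem and Feedback Model

Let $\mathcal I^*$ and $\mathcal J^*$ be arbitrary sets of possible customers and providers. An agent's name includes any context that the platform observes. A *preference class* $\mathcal U$ is any nonempty set of functions $u:\mathcal I^*\times\mathcal J^*\to[-1,1]^2$. A *market of size $N$* consists of sets $\mathcal I\subseteq\mathcal I^*$ and $\mathcal J\subseteq\mathcal J^*$, each with at most $N$ agents, and a function $u\in\mathcal U$.

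The platform knows $\mathcal U$, $\mathcal I$, and $\mathcal J$, but not $u$. In round $t$:

1. The platform chooses an outcome $(X^t,\tau^t)$.
2. For each $e\in X^t$, it observes both coordinates of $u(e)$ with independent, centered, 1-subgaussian noise.
3. It incurs loss $\operatorname{Inst}(X^t,\tau^t)$.

The regret $R_T$ is the total loss over $T$ rounds. We regard the successive observations of each pair as drawn in advance. All lower bounds use standard Gaussian noise.

**Definition 3.1.** The *learning time* $L_\varepsilon(\mathcal U,N)$ is the least $T\ge1$ for which some algorithm has $\mathbb E R_T\le\varepsilon NT$ in every market of size $N$.

Restarting such an algorithm gives regret at most $2\varepsilon NT'$ for every $T'\ge T$. By [JWW+21], every class has learning time $\widetilde O(N)$ for fixed $\varepsilon$.

## 4 Measuring Preference Structure

**Definition 4.1.** Let $\gamma,\eta>0$. A $k\times k$ submarket is *$(\gamma,\eta)$-shuffled* by $\mathcal U$ if there are $b,c\in[-1,1]^2$ with
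$$\sigma(c)\ge\sigma(b)^++\gamma$$
such that, for every perfect matching $F$ of the submarket, some $u\in\mathcal U$ satisfies
$$\|u(e)-c\|_\infty\le\eta\ \text{ on }F,\qquad\|u(e)-b\|_\infty\le\eta\ \text{ on the rest of the submarket}.\tag{4}$$
The *shuffle dimension* $\dim_\gamma(\mathcal U)$ is the supremum of those $k$ for which a $(\gamma,\eta)$-shuffled $k\times k$ submarket exists for every $\eta>0$.

Every square submarket of a shuffled submarket is also shuffled, because its perfect matchings extend to the larger one.

**Definition 4.2.** The *exclusivity* $\kappa_\gamma(u)$ is the supremum of those $k$ for which there are a matching $(i_1,j_1),\dots,(i_k,j_k)$ and prices $p\ge0$ with
$$w(i_s,j_s)\ge p_{i_s}+p_{j_s}+\gamma\ \text{ for all }s,\qquad w(i_s,j_t)\le p_{i_s}+p_{j_t}\ \text{ for all }s\ne t.$$
We set $\kappa_\gamma(\mathcal U)=\sup_{u\in\mathcal U}\kappa_\gamma(u)$.

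**Example 4.3** (Informative mismatches). Take infinitely many agents on each side. Each customer has an unknown requirement $x_i\in\mathbb R$, and each provider has an unknown skill $y_j\in\mathbb R$. A pair has utilities $(1,1)$ if $x_i=y_j$. If every mismatch has utilities $(0,0)$, the shuffle dimension is infinite for $\gamma\le2$.

Suppose instead that a mismatch has utilities $(1,-1)$ when $x_i<y_j$ and $(-1,1)$ when $x_i>y_j$. All surpluses are unchanged, and the exclusivity is still infinite. However, the two cross pairs between exact matches at different levels now have different utilities. The shuffle dimension is therefore at most one.

**Example 4.4** (Structure on one side). Suppose that customers $i_s\ne i_t$ in Definition 4.2 satisfy $w(i_t,\cdot)\ge w(i_s,\cdot)$. Comparing them at $j_s$ gives $p_{i_t}\ge p_{i_s}+\gamma$. Consequently:

- If the customers have at most $K$ distinct surplus functions, then $\kappa_\gamma\le K$.
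- If their surplus functions are totally ordered, then $\kappa_\gamma\le2/\gamma$.

The same statements hold for providers. The types and the order need not be known.

## 5 Bounds on the Learning Time

**Theorem 5.1.** *Let $\mathcal U$ be any preference class, let $\varepsilon\in(0,1]$, and let $d\ge1$ be an integer.*

*(a) If $\dim_{\varepsilon/10}(\mathcal U)\le d$, then*
$$L_\varepsilon(\mathcal U,N)=O\big(N^{1-1/(4d+10)}\log^3N\big),$$
*where the implied constant depends on $\mathcal U$, $\varepsilon$, and $d$.*

*(b) If $\dim_{4\varepsilon}(\mathcal U)=\infty$, then $L_\varepsilon(\mathcal U,N)>N/60$ for every $N$.*

**Corollary 5.2.** *For every preference class, the following are equivalent.*

1. *$\dim_\gamma(\mathcal U)<\infty$ for every $\gamma>0$.*
2. *$L_\varepsilon(\mathcal U,N)=o(N)$ for every $\varepsilon>0$.*
3. *For every $\varepsilon>0$ there is $\alpha>0$ with $L_\varepsilon(\mathcal U,N)=O(N^{1-\alpha})$.*

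**Theorem 5.3.** *For every $d\ge1$, there is a class with $\dim_\gamma(\mathcal U)\le d$ for all $\gamma>0$ such that*
$$L_\varepsilon(\mathcal U,N)>\tfrac1{16}N^{1-2/(d+2)}$$
*for all $\varepsilon<1/32$ and all large $N$.*

We prove Theorem 5.1(a) in Sections 5.1–5.4 and the lower bounds in Section 5.5.

### 5.1 Removing the noise

Set $\gamma=\varepsilon/10$ and $k=d+1$. Choose $\eta\in(0,\gamma/4]$ such that no $k\times k$ submarket is $(\gamma,\eta)$-shuffled. Through Section 5.4, constants may depend on $\gamma,k,\eta$, and $N$ is large. Put
$$g=\lfloor N^{1/(4k+6)}\rfloor,\qquad m=g^{4k+3},\qquad\text{so that }mg^3\le N.$$

Let $B\subseteq[-1,1]^2$ be a finite $\eta/2$-net in the maximum norm. For each pair $e$, average its first $r=O(\eta^{-2}\log N)$ observations, clip to $[-1,1]^2$, and round to $B$. Call the result the *value* $\hat u(e)$, and put $\hat w=\sigma(\hat u)$.

With probability at least $1-1/N$, every pair satisfies $\|\hat u(e)-u(e)\|_\infty\le\eta$. We condition on a table of values with this property.

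To *read* a set of pairs is to learn their values. The *load* of the set is its maximum degree. By König's edge-coloring theorem, a set of load $D$ can be read in $rD$ rounds. These rounds use zero transfers.

### 5.2 Screening untried pairs

Fix a target value $c\in B$ with $\sigma(c)\ge\gamma$. Call a pair *low* if $\hat w(e)\le\sigma(c)-\gamma$. The *cross pairs* of a matching are the other pairs of the submarket that it spans.

A matching $F$ of size $k$ is *refuted* if its cross pairs are low, they all have the same value $b$, and no member of $\mathcal U$ satisfies (4) for $F,b,c$. A set of pairs is *admissible* if it contains no refuted matching. We use three properties.

- **(P1)** Every set of pairs of value $c$ is admissible, because the true $u$ is a witness to (4).
- **(P2)** A $k\times k$ submarket whose pairs are low and have a common value contains a refuted matching, because it is not shuffled.
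- **(P3)** Whether a given matching is refuted can be decided by reading its cross pairs.

The main combinatorial step shows that only a small part of a random matching can be admissible. We prove it in Appendix A.1.

**Lemma 5.4.** *Let $V$ be a uniformly random perfect matching of any $m\times m$ submarket. If $g$ is large in terms of $k$ and $|B|$, then the largest admissible set of low pairs in $V$ has expected size at most $16m/g$.*

We now build the test. Fix $\mathcal I'\subseteq\mathcal I$ and $\mathcal J'\subseteq\mathcal J$, and let $G\ne\emptyset$ be the set of pairs of value $c$ between them. A *panel* $(V,S)$ has two independent parts:

- $V$ is a uniformly random matching of size $m-1$ in $\mathcal I'\times\mathcal J'$.
- $S$ consists of $\ell$ independent uniform samples from $G$, where $\ell$ is uniform in $\{0,\dots,4m-1\}$.

By (P1), we may define
$$\rho(V,S)=\max\{|Y|:Y\subseteq V,\ Y\cup S\text{ is admissible}\}.$$
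A pair $e$ is a *candidate* if $Y\cup S\cup\{e\}$ is admissible for some $Y$ attaining this maximum. By (P3), this can be decided by reading the pairs among panel members and the pairs between panel members and the two agents of $e$.

**Lemma 5.5.** *Suppose that $|\mathcal I'|,|\mathcal J'|\ge n\ge m$, and that each agent is in at most $D$ pairs of $\mathcal I'\times\mathcal J'$ that are not low. Draw $e$ independently of the panel.*

1. *If $e$ is uniform in $G$, it is a candidate with probability at least $3/4$.*
2. *If $e$ is uniform in $\mathcal I'\times\mathcal J'$, it is a candidate with probability at most $16/g+(2m+D)/n$.*

*Proof.* For the first claim, let $e_1,\dots,e_{4m}$ be independent uniform samples from $G$, and put $\rho_\ell=\rho(V,\{e_1,\dots,e_\ell\})$. This is a nonincreasing sequence of integers in $[0,m-1]$, so it decreases at fewer than $m$ of its $4m$ steps. Whenever $\rho_{\ell+1}=\rho_\ell$, the pair $e_{\ell+1}$ is a candidate for the panel $(V,\{e_1,\dots,e_\ell\})$. Averaging over $\ell$ proves the claim.

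For the second claim, $e$ shares an agent with $V$ with probability at most $2m/n$. Condition on this not happening. Then $V'=V\cup\{e\}$ is a uniform matching of size $m$, and given $(V',S)$, the pair $e$ is uniform in $V'$.

If $e$ is a candidate, then $\rho(V',S)>\rho(V'\setminus\{e\},S)$. Hence $e$ belongs to every set attaining $\rho(V',S)$. At most $\rho(V',S)\le\rho(V',\emptyset)$ elements of $V'$ have this property.

Finally, $V'$ contains at most $mD/n$ pairs that are not low, in expectation. Applying Lemma 5.4 conditionally on the agents of $V'$ gives $\mathbb E\rho(V',\emptyset)\le16m/g+mD/n$. Dividing by $m$ completes the proof. ∎

### 5.3 Finding an almost maximal matching

An agent can be matched only once per round, so a single panel would be a bottleneck. We divide the market into blocks and give each block its own panel.

Fix a constant $\zeta\in(0,1)$, and let $H=\lceil3\log_2N\rceil$. In the procedure below, an agent of $\mathcal I'\cup\mathcal J'$ is *free* until she is matched in $M$ or set aside. The set $G$ always consists of the pairs of value $c$ between free agents.

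> **Algorithm 1: Search$(\mathcal I',\mathcal J',c)$**
>
> 1. Read each pair independently with probability $1/g$. Build a matching $M$ greedily, in a fixed order, from the pairs read that are not low.
> 2. Repeat $H$ times:
>    - (a) Read $\lceil8mg^2N/\zeta\rceil$ independent uniform pairs of free agents. Keep the first $4mg^2$ that have value $c$.
>    - (b) Split the free agents on each side into $g$ groups of size at most $\lceil N/g\rceil$. For each of the $g^2$ resulting blocks, form an independent panel using its own $4m$ samples. Determine the block's candidates using that panel.
>    - (c) If there are more than $136N^2/g$ candidates, abandon the iteration. Otherwise, set aside every agent in more than $272HN/(\zeta g)$ candidates. Read the remaining candidates and greedily add those of value $c$ to $M$.
> 3. Return $M$.

If a step cannot be carried out, or if its load would exceed $C(N/g)\log N$ for a suitable constant $C$, we skip it and the rest of its iteration.

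**Lemma 5.6.** *Search has total load $O((N/g)\log^2N)$, and $M$ contains no low pair. With probability $1-o(1)$, uniformly over inputs, at most $2\zeta N$ agents suffice to cover all pairs of value $c$ in $\mathcal I'\times\mathcal J'$ that share no agent with $M$.*

The proof is in Appendix A.2. Step 1 provides the sparsity required by Lemma 5.5. Each iteration then halves $|G|$ in expectation until $G$ has a small cover.

### 5.4 Setting the transfers

*Proof of Theorem 5.1(a).* We run an auction whose prices are multiples of $\gamma$. Initially $X$ is empty, providers have price $0$, and customers have price $\gamma\lceil2/\gamma\rceil$. A customer is *active* in a phase if she begins it unmatched and with a positive price. We stop when at most $\gamma N$ customers are active. Otherwise, a phase proceeds as follows.

1. Start with $M=\emptyset$. For each pair of price levels $x,y$ and each $c\in B$ with $\sigma(c)\ge x+y+\gamma$, run Search on the active customers of price $x$ and the providers of price $y$ that are not yet in $M$. Add its output to $M$.
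2. Insert $M$ into $X$, displacing the previous partners of its providers.
3. Raise by $\gamma$ the price of each provider in $M$. Lower by $\gamma$ the price of each active customer outside $M$.

*Matched pairs can nearly afford their prices.* Search returns no low pair, so $\hat w(i,j)\ge p_i+p_j$ on $M$ before the update. Therefore, at the end of each phase,
$$p_i+p_j\le\hat w(i,j)+\gamma\quad\text{for all }(i,j)\in X.\tag{5}$$
All prices remain in $[0,3]$, and unmatched providers have price zero.

*There are boundedly many calls.* Each phase makes more than $\gamma N$ price changes. Every price moves in one direction, so there are at most $6N/\gamma$ changes and at most $6/\gamma^2$ phases. A phase makes at most $(4/\gamma)^2|B|$ calls. The total is therefore at most $n_0=96|B|/\gamma^4$.

Take $\zeta=\gamma/(2n_0)$. With probability $1-o(1)$, every call satisfies Lemma 5.6. The union $A_0$ of the resulting covers then has at most $\gamma N$ agents.

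*Pairs outside $A_0$ gain little by deviating.* We claim that
$$\hat w(i,j)<p_i+p_j+2\gamma\quad\text{whenever }i,j\notin A_0.\tag{6}$$
This holds initially, and it can fail only when $p_i$ is lowered. In that phase, $i$ is active and outside $M$. If $\hat w(i,j)<p_i+p_j+\gamma$ before the update, then (6) holds afterward. Otherwise, Lemma 5.6 implies that $j$ is in $M$. Its price rises, and $p_i+p_j$ is unchanged.

*The final outcome is nearly stable.* For $(i,j)\in X$, set $\tau_j=p_j-\hat u_j(i)$ and $\tau_i=-\tau_j$. Then $q_j\ge p_j-\eta$, and (5) gives $q_i\ge p_i-\gamma-\eta$. The only unmatched agents with positive prices are the at most $\gamma N$ active customers. By (2) and (6),
$$\operatorname{Inst}(X,\tau)\le(\gamma+2\eta)N+3\gamma N+(2\gamma+2\eta)N+2|A_0|\le9\gamma N.$$

The auction takes at most $T_0=O((N/g)\log^3N)$ rounds, each with instability at most $4N$. We play its outcome for the rest of $T=\lceil8T_0/\gamma\rceil$ rounds. Transfers are bounded even if an estimate or a call fails, so failures contribute $o(NT)$ in expectation. Thus
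$$\mathbb ER_T\le(9.5\gamma+o(1))NT\le\varepsilon NT$$
for large $N$. Since $4k+6=4d+10$, the theorem follows. ∎

### 5.5 Lower bounds

*Proof of Theorem 5.1(b).* Let $\gamma=4\varepsilon$ and $T\le N/60$. Take a $(\gamma,\eta)$-shuffled $N\times N$ submarket with $\eta\le\min\{\gamma/20,1/(12N)\}$. Draw a perfect matching $F$ uniformly, and let $u$ satisfy (4).

First consider the idealized market with utilities exactly $c$ on $F$ and exactly $b$ elsewhere. Fix the noise and the algorithm's randomness. The algorithm then makes at most $NT$ distinct adaptive queries of the form "is $e\in F$?" The positions of the first $h=\lceil N/2\rceil$ positive answers determine the corresponding pairs. By (3), it tries at least $h$ pairs of $F$ with probability at most
$$\binom{NT}{h}(\mathrm e/N)^h\le(\mathrm e^2T/h)^h\le1/4.$$

For each $F$, the KL divergence between the transcripts in the true and idealized markets is at most $TN\eta^2$. By Pinsker's inequality, their total variation distance is at most $1/12$. In the true market, the algorithm therefore tries fewer than $N/2$ pairs of $F$ with probability at least $2/3$.

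By (1), each round has instability at least $(N-|X^t\cap F|)(\gamma-4\eta)$. Hence
$$\mathbb ER_T\ge\tfrac23\cdot\tfrac N2\cdot\tfrac{4\gamma}5\cdot T>\varepsilon NT.\qquad∎$$

*Proof of Theorem 5.3.* Let $k=d+1$ and $D=N^{1-2/(k+1)}$. We use the standard deletion construction. Include each edge of $K_{N,N}$ independently with probability $\pi=D/(2N)$. The expected number of copies of $K_{k,k}$ is at most $N^{2k}\pi^{k^2}\le N^2\pi/8$. With high probability, all degrees lie in $[3N\pi/4,2N\pi]$.

For large $N$, some such graph satisfies the degree bounds and has at most $N^2\pi/4$ copies. Delete an edge from each copy. This gives a $K_{k,k}$-free graph $H_N$ with maximum degree at most $D$ and at least $ND/4$ edges.

Let the agents be the vertices of the disjoint union of these graphs. Let $\mathcal U$ contain every function equal to $(1,1)$ on some set of edges and $(0,0)$ on all other pairs. If $\eta<\gamma/2$, every pair in a $(\gamma,\eta)$-shuffled submarket must be an edge. Thus $\dim_\gamma(\mathcal U)\le d$.

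In $H_N$, independently make each edge *good*, with utilities $(1,1)$, with probability $1/(4D)$. An edge is good and has no adjacent good edge with probability at least $1/(8D)$. The expected optimal surplus is therefore at least $N/16$.

A newly tried pair is good with conditional probability at most $1/(4D)$. So at most $NT/(4D)$ good pairs are ever tried, in expectation. If $T\le D/16$, each round has expected surplus at most $N/32$. By (1), $\mathbb ER_T\ge NT/32$. ∎

## 6 Extension: Learning Times Independent of Market Size

### 6.1 Rationed optimism

The MatchUCB algorithm of [JWW+21] is optimistic about all $N^2$ pairs. We instead give each pair a random budget of optimistic trials, and treat it pessimistically once that budget is spent.

The algorithm takes integers $k\ge1$ and $T\ge2$. If $T<k$, it plays the empty matching. Otherwise, put $\beta=\sqrt{8\ln T}$, and for $0\le\ell\le\lfloor\log_2\sqrt{T/k}\rfloor$ let
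$$\Delta_\ell=2^{-\ell},\qquad D_\ell=\Delta_\ell\sqrt{kT},\qquad n_\ell=\lceil16\beta^2/\Delta_\ell^2\rceil.$$

> **Algorithm 2: RationedUCB**
>
> 1. For each $\ell$, put each pair in $E_\ell$ independently with probability $\min\{1,D_\ell/N\}$. The budget of $e$ is $b_e=\max\{n_\ell:e\in E_\ell\}$, or $0$ if there is no such $\ell$.
> 2. In each round, define $\tilde u(e)$ for a pair with $n$ observations as follows, clipping each coordinate to $[-1,1]$.
>    - If $n<b_e$, use the empirical mean plus $\beta/\sqrt n$, or $(1,1)$ if $n=0$.
>    - If $n\ge b_e$, use the mean of the first $b_e$ observations minus $\beta/\sqrt{b_e}$, or $(-1,-1)$ if $b_e=0$.
> 3. Play any outcome that is stable for $\tilde u$.

Each round solves one assignment problem. The algorithm uses no contexts and no description of $\mathcal U$.

**Theorem 6.1.** *For every $\gamma\in(0,1]$ and every market of size $N$ with exclusivity $\kappa_\gamma\le k$, RationedUCB satisfies*
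$$\mathbb ER_T\le6\gamma NT+O\big(N\sqrt{kT}\log^2T\big),$$
*with an absolute implied constant. This also holds if an arbitrary subset of the agents is present in each round.*

Taking $k=N$ and $\gamma\to0$ recovers the unstructured bound of [JWW+21] for a fixed population, up to logarithms. By Example 4.4, the regret is $\widetilde O(N\sqrt{KT})$ if one side has $K$ unobserved types. It is $\widetilde O(NT^{2/3})$ if one side is ordered by unobserved quality. The dependence on $k$ cannot be improved.

**Proposition 6.2.** *Suppose that $k\ge2$ divides $N$ and $T\ge k$. Every algorithm has expected regret $\Omega(N\sqrt{kT})$ in some market of size $N$ with $\kappa_\gamma\le k$ for all $\gamma>0$.*

### 6.2 Classes without side information

Call $\mathcal U$ *anonymous* if it is invariant under permutations of $\mathcal I^*$ and of $\mathcal J^*$.

**Theorem 6.3.** *Every anonymous class satisfies exactly one of the following.*

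1. *The exclusivity is finite at every scale, and $L_\varepsilon(\mathcal U,N)=O(1)$ for every $\varepsilon>0$.*
2. *The exclusivity is infinite at some scale, but the shuffle dimension is finite at every scale. For every small $\varepsilon$, the learning time is $\Omega(\log N)$ and $O(N^{1-\alpha})$ for some $\alpha>0$.*
3. *The shuffle dimension is infinite at some scale, and $L_\varepsilon(\mathcal U,N)=\widetilde\Theta(N)$ for every small $\varepsilon$.*

Examples 4.3 and 4.4 show that all three cases occur. The results of this section are proved in Appendix B.

## 7 How Far Does the Dichotomy Extend?

With transfers and a fixed population, exhaustive search is necessary exactly when the class can hide arbitrary matchings on arbitrarily large submarkets. Several questions remain.

Our general algorithm must decide which small patterns $\mathcal U$ permits and find largest admissible sets. Can it be made efficient, given an oracle for the first task? Its panels must also be available when needed, so we have not proved Theorem 5.1(a) for adversarial arrivals. We do not know which rates occur in the middle case of Theorem 6.3. Finally, it would be interesting to identify the corresponding obstruction in markets without transfers, where surplus no longer determines which pairs block.

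## References

- [ABF+94] N. Alon, M. Blum, A. Fiat, S. Kannan, M. Naor, R. Ostrovsky. Matching nuts and bolts. SODA, 1994.
- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- [ALT21] S. Assadi, S. C. Liu, R. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. SOSA, 2021.
- [BMS15] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- [BPDS25] N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025.
- [CS24] M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617.
- [DGS86] G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. *J. Political Economy*, 1986.
- [DK05] S. Das, E. Kamenica. Two-sided bandits and the dating market. IJCAI, 2005.
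- [FKQR21] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.
- [GW01] B. Gärtner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
- [HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 1994.
- [JWW+21] M. Jagadeesan, A. Wei, Y. Wang, M. I. Jordan, J. Steinhardt. Learning equilibria in matching markets from bandit feedback. NeurIPS, 2021. arXiv:2108.08843.
- [Kon18] C. Konrad. A simple augmentation method for matchings with applications to streaming algorithms. MFCS, 2018.
- [KST54] T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.
- [LMJ20] L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. AISTATS, 2020.
- [LMPM26] S. Lin, S. Mauras, V. Perchet, N. Merlis. Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290.
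- [LMSV11] S. Lattanzi, B. Moseley, S. Suri, S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. SPAA, 2011.
- [MSZ25] N. Mande, S. Sanyal, V. Zamaraev. Complexity of learning matchings and half graphs via edge queries. arXiv:2507.03151.
- [MT04] A. Marcus, G. Tardos. Excluded permutation matrices and the Stanley–Wilf conjecture. *J. Combin. Theory A*, 2004.
- [MWX+22] Y. Min, T. Wang, R. Xu, Z. Wang, M. I. Jordan, Z. Yang. Learn to match with no regret: Reinforcement learning in Markov matching markets. arXiv:2203.03684.
- [RV13] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- [SS71] L. Shapley, M. Shubik. The assignment game I: The core. *Int. J. Game Theory*, 1971.
- [ST15] D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- [WAM08] Y. Wang, J.-Y. Audibert, R. Munos. Algorithms for infinitely many-armed bandits. NeurIPS, 2008.
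- [YM18] Y. Yamaguchi, T. Maehara. Stochastic packing integer programs with few queries. SODA, 2018.

## A Proofs for Section 5

### A.1 Proof of Lemma 5.4

Let $\Lambda$ be the set of low pairs in the $m\times m$ submarket. Set
$$t=(8k|B|g)^k,\qquad\pi=(t/m)^2,\qquad\delta=\frac1{2^{k+2}gt^2}.$$
For large $g$ we have $\pi\le1/2$. Write $C_\pi$ for a random subset of $C$ that contains each element independently with probability $\pi$.

**Step 1: Samples of dense sets are often inadmissible.** We show that every $C\subseteq\Lambda$ with $|C|\ge m^2/g$ satisfies
$$\Pr[C_\pi\text{ is not admissible}]\ge\frac1{2^{k+1}g}.\tag{7}$$

Choose a uniformly random $t\times t$ submarket. The density of $C$ in it has mean at least $1/g$, so it is at least $1/(2g)$ with probability at least $1/(2g)$. On this event, at least
$$\frac{t^2}{2g|B|}=4kt^{2-1/k}$$
pairs of $C$ in the submarket have a common value.

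The Kővári–Sós–Turán theorem [KST54] bounds the number of edges in a $K_{k,k}$-free subgraph of $K_{t,t}$ by $2kt^{2-1/k}$. These pairs therefore contain a $k\times k$ submarket and, by (P2), a refuted matching.

Condition on the event and select such a matching $F\subseteq C$. For every matching $A$,
$$\Pr[A\subseteq F]\le2g(t/m)^{2|A|}=2g\pi^{|A|}.$$
Let $Z=\pi^{-k}\Pr_F[F\subseteq C_\pi]$, a function of $C_\pi$. Then $\mathbb EZ=1$. If $F'$ is an independent copy of $F$, then
$$\mathbb EZ^2=\mathbb E\,\pi^{-|F\cap F'|}\le\mathbb E_F\sum_{A\subseteq F}\pi^{-|A|}\Pr[A\subseteq F']\le2^{k+1}g.$$
Cauchy–Schwarz gives $\Pr[Z>0]\ge1/(2^{k+1}g)$, which proves (7).

**Step 2: A few sets contain all admissible sets.** This construction follows [CS24]. For $Q\subseteq\Lambda$, let
$$z(Q)=\Pr[Q\cup\Lambda_\pi\text{ is admissible}].$$
If $Q$ is admissible, then $z(Q)\ge(1-\pi)^{m^2}\ge\mathrm e^{-2t^2}$. For such $Q$, define the *container*
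$$C(Q)=\{e\in\Lambda:z(Q\cup\{e\})\ge(1-\delta)z(Q)\}.$$

Given an admissible $Y\subseteq\Lambda$, start with $Q=\emptyset$. While $Y\not\subseteq C(Q)$, add an element of $Y\setminus C(Q)$ to $Q$. Each addition multiplies $z(Q)$ by less than $1-\delta$. The process therefore ends after at most
$$f=2t^2/\delta=O(g^{4k+1})$$
additions. Thus at most $(m^2+1)^f$ containers suffice to contain every admissible subset of $\Lambda$.

**Step 3: Containers are sparse.** Fix $C=C(Q)$, and let $W$ be distributed as $\Lambda_\pi$ conditioned on $Q\cup\Lambda_\pi$ being admissible. For $e\in C$, the set $Q\cup W\cup\{e\}$ is inadmissible with probability at most $\delta$.

Visit each $e\in C$ once. Remove $e$ from $W$ if it is present, and toss an independent coin with heads probability $\pi$. On heads, insert $e$ unless this would make $Q\cup W$ inadmissible. Each visit resamples one coordinate from its conditional distribution, so the distribution of $W$ is preserved.

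An insertion is refused at any given visit with probability at most $\pi\delta$. If none is refused, the set of heads is contained in the final $W$ and is admissible. The set of heads is distributed as $C_\pi$, so
$$\Pr[C_\pi\text{ is not admissible}]\le\pi\delta m^2=\frac1{2^{k+2}g}.$$
Comparing with (7) shows that $|C|<m^2/g$.

**Step 4: A union bound.** Put $s=15m/g=15g^{4k+2}$. By (3), each container satisfies
$$\Pr[|V\cap C|\ge s]\le\binom{|C|}{s}(\mathrm e/m)^s\le(\mathrm e^2/15)^s\le2^{-s}.$$
Since $f\log(m^2+1)=O(g^{4k+1}\log g)=o(s)$, we have $(m^2+1)^f2^{-s}\le1/g$ for large $g$. The expected size of the largest admissible subset of $V\cap\Lambda$ is therefore at most $s+m/g=16m/g$. ∎

### A.2 Proof of Lemma 5.6

The load bound and the absence of low pairs hold by construction. It remains to find the cover.

**Step 1 makes the remaining graph sparse.** By a Chernoff bound, this step has load at most $2N/g$ with probability $1-o(1)$. Let $D=\lceil3g\ln N\rceil$, and expose the sampling coins in the greedy order. Call a pair *eligible* if it is not low and both its agents are free when it is reached.

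Suppose that an agent remains free with more than $D$ pairs to free agents that are not low. Then her first $D$ eligible pairs all went unsampled. This has probability at most $(1-1/g)^D\le N^{-3}$. We may therefore assume that the pairs between free agents that are not low have maximum degree at most $D$. This remains true throughout the procedure and applies in particular to $G$.

**Iterations are usually completed.** Call the current state *unfinished* if $G$ has no vertex cover of size at most $\zeta N$. Condition on an unfinished state at the start of an iteration. Then $|G|>\zeta N$, and each side has more than $\zeta N$ free agents.

For the analysis, continue the sampling in step (a) indefinitely. All $g^2$ panels are then defined, independent, and identically distributed, even if the iteration is abandoned.

In step (a), each sample lies in $G$ with probability at least $\zeta/N$. Chernoff bounds show that, with probability $1-o(1)$, enough samples are found and the load is $O(mg^2)=O(N/g)$.

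In step (b), a given agent belongs to a given panel with probability at most $(m+4mD)/(\zeta N)$. Her expected number of panels is at most
$$\frac{5g^2mD}{\zeta N}=O(\log N).$$
By independence, every agent belongs to $O(\log N)$ panels with probability $1-o(1)$. An agent is in at most $5mg$ pairs read as a block member. She is in at most $\lceil N/g\rceil+5m$ further pairs for each panel containing her. The load is therefore $O((N/g)\log N)$.

Because the panels are identically distributed, Lemma 5.5 applies to the total candidate counts by linearity of expectation. For large $N$, the expected number of candidates is at most $17N^2/g$. The threshold in step (c) is thus exceeded with probability at most $1/8$. When it is not exceeded, the load of that step is within its cap. Altogether, the iteration is completed with probability at least $3/4$.

**Each iteration makes progress.** The expected number of candidates in $G$ is at least $3|G|/4$. In a completed iteration, each such pair loses a free agent, either to $M$ or by being set aside. The expected decrease in $|G|$ is therefore at least $3|G|/4-|G|/4=|G|/2$.

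A finished state remains finished. Hence the expectation of $|G|\cdot\mathbf 1\{\text{unfinished}\}$ at least halves in every iteration. The final state is unfinished with probability at most $N^22^{-H}\le1/N$.

Each iteration sets aside at most $\zeta N/H$ agents, because the candidate degrees sum to at most $272N^2/g$. These agents, together with a cover of the final $G$, form the required cover. ∎

## B Proofs for Section 6

### B.1 Proof of Theorem 6.1

If $T<k$, the regret is at most $2NT\le2N\sqrt{kT}$. Assume that $T\ge k$. In each round, we apply (2) with $p$ equal to the payoffs under $\tilde u$. Stability gives $p\ge0$ and $p_i+p_j\ge\sigma(\tilde u(i,j))$ for all present agents. The instability is always at most $6N$.

**Estimation failures.** Call a pair *inaccurate* if, for some $1\le n\le\min\{T,b_e\}$, a coordinate of its $n$-sample mean has error greater than $\beta/\sqrt n$. Given the budgets, a pair with positive budget is inaccurate with probability at most $4T^{-3}$.

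The expected number of pairs with positive budget is at most $N\sum_\ell D_\ell\le2NT$. There are therefore $O(N/T^2)$ inaccurate pairs in expectation. In both terms of (2), discard every pair whose customer belongs to an inaccurate pair. Their total expected contribution is $O(N)$.

**The cost of optimism.** An accurate pair contributes nothing to the first term of (2) once its budget is spent. Before then, it contributes at most $4$ on its first trial and at most $4\beta/\sqrt n$ after $n$ trials. Its total is $O(\beta\sqrt{b_e})$. The expected sum over pairs is
$$O\Big(\beta\sum_\ell ND_\ell\sqrt{n_\ell}\Big)=O(N\sqrt{kT}\log^2T).$$

**A property of the sampled graphs.** For each $\ell$, let $s_\ell=\lceil20Nk\ln T/D_\ell\rceil$. Consider any $s_\ell\times s_\ell$ submarket and any prices $p'\in[0,2]$ on it that are multiples of $\Delta_\ell/2$. Within that submarket, define
$$K=\{(i,j):w(i,j)-p'_i-p'_j>\Delta_\ell\}.$$
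The number of choices of submarket and prices is at most
$$\big(5\mathrm eN/(s_\ell\Delta_\ell)\big)^{2s_\ell}\le T^{s_\ell}.$$
If $|K|\ge s_\ell^2/(2k)$, then $E_\ell$ misses $K$ with probability at most
$$\exp\big(-D_\ell s_\ell^2/(2kN)\big)\le T^{-10s_\ell}.$$
With probability at least $1-T^{-8}$, every such $K$ therefore meets $E_\ell$, for every $\ell$. We assume this event, since its failure contributes $O(N)$ regret.

**The cost of pessimism.** Call $w(i,j)-p_i-p_j$ the *gain* of a pair. An accurate pair of present agents in $E_\ell$ has gain at most $4\beta/\sqrt{n_\ell}\le\Delta_\ell$.

We claim that, when $\Delta_\ell\ge\gamma$, a matching contains fewer than $s_\ell$ undiscarded pairs of gain greater than $3\Delta_\ell$. Suppose otherwise, and choose $s_\ell$ such pairs. Their agents have prices below $2$. Round these prices up to multiples of $\Delta_\ell/2$ to obtain $p'$, and form $K$ as above. The chosen pairs have gain greater than $2\Delta_\ell$ at $p'$.

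Any $k+1$ chosen pairs have a cross pair in $K$. Otherwise, the prices $p'+\Delta_\ell/2$ would witness $\kappa_\gamma>k$. By Turán's theorem, a graph on $s$ vertices with independence number at most $k$ has at least $s^2/(2k)-s/2$ edges. Counting cross pairs and chosen pairs gives $|K|\ge s_\ell^2/(2k)$.

Thus $K$ contains a pair of $E_\ell$. This pair is accurate and has gain greater than $\Delta_\ell$ at $p$, a contradiction. The claim follows.

Let $\ell^*$ be the largest available level with $\Delta_{\ell^*}\ge\gamma$. For each $\ell\le\ell^*$, pairs with gain in $(3\Delta_\ell,6\Delta_\ell]$ contribute at most
$$6\Delta_\ell(s_\ell-1)=O(N\sqrt{k/T}\log T)$$
to the second term of (2). All gains are at most $2$, so the remaining pairs contribute at most
$$3\Delta_{\ell^*}N\le6N\max\{\gamma,\sqrt{k/T}\}.$$
Summing over levels and rounds proves the bound. The events used above hold simultaneously for all submarkets, so the proof allows arbitrary arrivals. ∎

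### B.2 Proof of Proposition 6.2

We adapt the standard bandit lower bound [ACFS02]. Divide the providers into $k$ equal types, and give each customer an independent uniform favorite type. A customer has utility $\Delta=\frac15\sqrt{k/T}$ for providers of that type. All other utilities are zero. Example 4.4 gives $\kappa_\gamma\le k$.

Partition the market into groups of $k$ customers and one provider of each type. Each provider is a favorite of someone in her group with probability at least $1-1/\mathrm e$. The expected optimal surplus is therefore at least $0.63\Delta N$.

Fix a customer and the favorites of all others. Let $t_x$ be her expected number of matches with type $x$ when she has no favorite. By Pinsker's inequality, her expected number of matches with type $x$ when it is her favorite is at most $t_x+\frac12T\Delta\sqrt{t_x}$. Since $\sum_xt_x\le T$, the average over $x$ is at most
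$$T/k+\tfrac12T\Delta\sqrt{T/k}\le0.6T.$$
By (1), the expected regret is at least $0.03\Delta NT=\Omega(N\sqrt{kT})$. ∎

### B.3 Proof of Theorem 6.3

It suffices to consider $\varepsilon\le1$. If the exclusivity is finite at every scale, apply Theorem 6.1 with $\gamma=\varepsilon/12$. This bounds the learning time independently of $N$. Theorem 5.1 and the general $\widetilde O(N)$ bound give the third case and the upper bound in the second. They also show that the first and third cases are disjoint.

It remains to prove a logarithmic lower bound when $\kappa_\gamma(\mathcal U)=\infty$. Take a sufficiently large submarket as in Definition 4.2. By pigeonholing, retain $N$ of its pairs so that prices on each side differ by at most $\gamma/4$. Let $\theta\ge0$ be the sum of the largest retained prices on the two sides. The retained pairs have surplus at least $\theta+\gamma/2$, and their cross pairs have surplus at most $\theta$.

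Permute the providers uniformly. The resulting utilities belong to $\mathcal U$ by anonymity, and the retained pairs form a uniform perfect matching $F$. By (1), round $t$ has instability at least $(N-|X^t\cap F|)\gamma/2$.

Let $P$ be the joint law of $F$ and the transcript. Let $P_0$ be the corresponding law when all observations are pure noise. Each round has at most $2N$ observations with means in $[-1,1]$, so $\mathrm{KL}(P\|P_0)\le NT$.

Under $P_0$, the matching $X^t$ is independent of $F$. With $h=\lceil N/2\rceil$, we therefore have
$$P_0[|X^t\cap F|\ge h]\le\binom Nh\frac{(N-h)!}{N!}=\frac1{h!}.$$
Data processing for KL divergence gives
$$P[|X^t\cap F|\ge h]\le\frac{NT+\ln2}{\ln(h!)}.$$
For large $N$ and $T\le\frac1{10}\ln N$, this is less than $1/2$. Every round then has expected instability greater than $\gamma N/8$. Hence $L_\varepsilon(\mathcal U,N)>\frac1{10}\ln N$ for all $\varepsilon\le\gamma/8$. ∎
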